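# The worst-case number of iterations of the criss-cross algorithm for the pseudospectral radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** The criss-cross algorithm of Mengi and Overton computes the $\epsilon$-pseudospectral radius of an $n\times n$ matrix by alternating circular and radial searches. It is known to converge, and to do so quadratically near a regular solution, but these results do not bound the number of iterations. We prove that, in exact arithmetic, the relative error of the $j$th estimate is at most $8(nj/2^j)^{1/3}$ for every matrix and every $\epsilon>0$. We also give $3\times3$ matrices that require $\log_2(1/\delta)-O(1)$ iterations to reach relative error $\delta$, and $n\times n$ matrices that require $\Omega(\log n)$ iterations to reach relative error $1/2$. Hence, for $n\ge3$ and $0<\delta\le1/2$, the worst-case number of iterations is $\Theta(\log(n/\delta))$. The upper bound extends to the radius and abscissa of spectral value sets, provided the searches are global, with factors depending on the feedthrough matrix and, for the abscissa, on the size of the set.

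*Keywords:* pseudospectrum; pseudospectral radius; criss-cross algorithm; iteration complexity; subharmonic function; spectral value set.

## 1. Introduction

All solutions of the system $x_{k+1}=Ax_k$, with $A\in\mathbb C^{n\times n}$, decay exactly when the spectral radius $\rho(A)$ is less than one. If $A$ is known only up to an error of norm $\epsilon>0$, the spectrum must be replaced by the $\epsilon$-pseudospectrum

$$\Lambda_\epsilon(A)=\{z\in\mathbb C:\sigma_{\min}(zI-A)\le\epsilon\},$$

and the spectral radius by the $\epsilon$-pseudospectral radius

$$\rho_\epsilon(A)=\max\{|z|:z\in\Lambda_\epsilon(A)\}.$$

Through the Kreiss matrix theorem, this quantity also governs the transient growth of the powers of $A$ (Trefethen & Embree, 2005).

The standard method for computing $\rho_\epsilon(A)$ is due to Mengi & Overton (2005). It adapts the criss-cross method of Burke *et al.* (2003) for the pseudospectral abscissa, which builds on Byers (1988) and Boyd & Balakrishnan (1990). Given an estimate $\eta^j$, the method finds the arcs in which the circle of radius $\eta^j$ meets the pseudospectrum, and then searches outwards from their midpoints. Mengi & Overton (2005, Theorem 2.10) show that $\eta^j\to\rho_\epsilon(A)$ if the pencils used in the circular searches are regular. They also outline a proof of local quadratic convergence under a regularity assumption at the outermost points.

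Part of that assumption was later shown to hold automatically: outermost points are never critical points of the resolvent norm (Gürbüzbalaban & Overton, 2012). Benner & Mitchell (2019) extended the algorithms to spectral value sets, accelerated them, and gave a simpler proof of convergence. Mitchell & Overton (2022) discuss the smoothness behind the quadratic convergence of related level-set methods, and Noferini & Poloni (2026) survey the area. To our knowledge, the published convergence results for criss-cross methods are all qualitative or local. They do not say how many iterations may pass before the fast phase begins.

For the Boyd–Balakrishnan algorithm there is a simple global argument: successive level sets are nested, so the longest interval is halved at every step. This argument fails for criss-cross methods, because the arcs on successive circles need not be nested. A thin part of the pseudospectrum may run obliquely to the rays and force the iterates to climb it in small steps.

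In this paper we determine the worst-case behaviour of the algorithm in exact arithmetic. For every $A$, every $\epsilon>0$ and every $j\ge1$ we show that

$$\frac{\rho_\epsilon(A)-\eta^j}{\rho_\epsilon(A)}\le 8\left(\frac{nj}{2^j}\right)^{1/3}.\tag{1.1}$$

No assumption on multiplicities is made, and the right-hand side involves neither $\epsilon$ nor the entries of $A$. Let $N(n,\delta)$ be the least $j\ge1$ for which the left-hand side is at most $\delta$ in every run on an $n\times n$ matrix, for every $\epsilon>0$. We prove that

$$N(n,\delta)=\Theta\big(\log(n/\delta)\big),\qquad n\ge3,\quad 0<\delta\le\tfrac12,\tag{1.2}$$

with absolute constants. In particular, the quadratic convergence is not uniform even over $3\times3$ matrices.

The proof of (1.1) recovers the halving argument of Boyd and Balakrishnan in a different form. What is halved is a weighted maximum of the logarithm of the resolvent norm, with a weight that records all previous search directions. The subharmonicity of this logarithm is well known (Boyd & Desoer, 1985; Trefethen & Embree, 2005). The facts we use from potential theory are the maximum principle, Poisson integrals and Harnack's inequality; see Ransford (1995).

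Section 2.1 recalls the algorithm. Sections 2.2 and 2.3 prepare the proof of (1.1), which is given in Section 2.4. The two lower bounds are the subject of Sections 2.5 and 2.6. In Section 3 we extend the upper bound to spectral value sets and to the abscissa.

**Notation.** The norm $\|\cdot\|$ is the 2-norm and $\log$ is the natural logarithm. The spectrum of $A$ is $\Lambda(A)$, and $\lambda_1,\dots,\lambda_n$ are the eigenvalues, repeated according to algebraic multiplicity. The strict pseudospectrum $\Lambda'_\epsilon(A)$ is defined by $\sigma_{\min}(zI-A)<\epsilon$. We abbreviate $\rho_\epsilon(A)$ to $\rho_\epsilon$ and identify sets of angles with $2\pi$-periodic subsets of $\mathbb R$.

## 2. Convergence to the pseudospectral radius

Throughout this section we work with the function

$$u(z)=\log\big(\epsilon\|(zI-A)^{-1}\|\big),\qquad z\notin\Lambda(A).$$

It is continuous and subharmonic, and it is negative for large $|z|$. A point outside the spectrum belongs to $\Lambda_\epsilon(A)$ if and only if $u\ge0$ there, and to $\Lambda'_\epsilon(A)$ if and only if $u>0$.

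### 2.1 *The algorithm*

If the ray with angle $\theta$ meets the pseudospectrum, a radial search returns

$$\eta_\epsilon(\theta)=\max\{r\ge0:re^{i\theta}\in\Lambda_\epsilon(A)\}.$$

In geometric terms, Algorithm 2.8 of Mengi & Overton (2005) is as follows.

**ALGORITHM 2.1**

1. Choose $\theta_0$ with $\rho(A)e^{i\theta_0}\in\Lambda(A)$. Put $\Phi^0=\{\theta_0\}$, $\eta^1=\eta_\epsilon(\theta_0)$ and $j=1$.
2. *Circular search:* find $U^j=\{\theta:u(\eta^je^{i\theta})>0\}$, and let $\Phi^j$ be the set of midpoints of its connected components.
3. *Radial searches:* put $\eta^{j+1}=\max\big(\{\eta^j\}\cup\{\eta_\epsilon(\theta):\theta\in\Phi^j\}\big)$.
4. Replace $j$ by $j+1$ and return to step 2.

The disc of radius $\epsilon$ about any eigenvalue lies in $\Lambda_\epsilon(A)$, so $\eta^1\ge\rho(A)+\epsilon$. The set $U^j$ is open and omits $\theta_0$, and the corresponding subset of the circle is semi-algebraic. It therefore consists of finitely many open arcs, and the midpoints are well defined.

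In practice each search is an eigenvalue problem of order $2n$. The pencil for the circular search can be singular at the radius $\eta^1$, which Mengi & Overton (2005, Section 2.5) avoid by increasing $\eta^1$ slightly. Our upper bound covers this device, since it uses only the following property.

**DEFINITION 2.2** A sequence $\rho(A)<\eta^1\le\eta^2\le\cdots$, together with an angle $\theta_0$, is *admissible* if

$$u(re^{i\theta})\le0\qquad\text{whenever } j\ge0,\quad\theta\in\Phi^j,\quad r\ge\eta^{j+1}.\tag{2.1}$$

Here $\Phi^0=\{\theta_0\}$, and for $j\ge1$ the set $\Phi^j$ is obtained from $\eta^j$ as in step 2.

Algorithm 2.1 generates an admissible sequence. So does any variant that enlarges an estimate, for instance by local optimization, before the next circular search.

### 2.2 *Growth of the resolvent*

For $r>\rho(A)$, let $M(r)=\max_{|z|=r}u(z)$. The first lemma converts a bound on $M$ into a bound on the error.

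**LEMMA 2.3** If $\rho(A)<r\le\rho_\epsilon$, then $\log(\rho_\epsilon/r)\le M(r)$.

*Proof.* The function $z(zI-A)^{-1}$ is analytic for $|z|>\rho(A)$, including at infinity. By the maximum principle, $u(z)+\log|z|\le M(r)+\log r$ for $|z|\ge r$. Apply this at an outermost point of $\Lambda_\epsilon(A)$, where $u=0$. □

The second lemma shows that the initial radial search already limits the size of the resolvent.

**LEMMA 2.4** For an admissible sequence,

$$u(z)\le\sum_{k=1}^n\log\frac{8\eta^1}{|z-\lambda_k|},\qquad |z|\le\eta^1,\quad z\notin\Lambda(A).$$

*Proof.* After a rotation and a common scaling of $A$ and $\epsilon$, we may assume $\eta^1=1$ and $\theta_0=0$. Then $u\le0$ on $[1,\infty)$. The function $\omega(z)=\sqrt{1-z}$ maps $\mathbb C\setminus[1,\infty)$ conformally onto the right half-plane. Hence

$$\beta_k(z)=\frac{\omega(z)-\omega(\lambda_k)}{\omega(z)+\overline{\omega(\lambda_k)}}$$

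is analytic on the slit plane, has modulus at most one, and vanishes at $\lambda_k$.

Since $\det(zI-A)(zI-A)^{-1}$ is a polynomial, the function $\epsilon(zI-A)^{-1}\prod_k\beta_k(z)$ extends analytically to the slit plane. Its norm has upper limit at most one on the slit and at infinity, so the norm is at most one everywhere. Thus $u\le-\sum_k\log|\beta_k|$. Finally, $|\omega|\le\sqrt2$ on the unit disc, and so

$$\frac1{|\beta_k(z)|}=\frac{\big|\omega(z)+\overline{\omega(\lambda_k)}\big|\,\big|\omega(z)+\omega(\lambda_k)\big|}{|z-\lambda_k|}\le\frac8{|z-\lambda_k|}.$$

The case $z=1$ follows by continuity. □

### 2.3 *Subharmonic functions on a half-strip*

In logarithmic coordinates, the region outside a circle and between two rays becomes a half-strip. We shall majorize subharmonic functions on it by Poisson integrals for a quadrant. These lead to the kernel

$$k_\tau(\sigma)=\frac{4\tau}{\pi\,(\tau^2+(1-\sigma)^2)(\tau^2+(1+\sigma)^2)},\qquad\tau,\sigma>0.$$

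**LEMMA 2.5** For $\tau>0$ and $0<g\le1$,

$$\int_0^\infty k_\tau(\sigma)\,d\sigma=\frac1{1+\tau^2},\qquad\int_{(0,\infty)\setminus[1-g,1]}k_\tau(\sigma)\,d\sigma\le\frac1{1+g}.$$

*Proof.* The first formula follows by integrating the partial fraction expansion

$$(1+\tau^2)k_\tau(\sigma)=\frac\tau\pi\left(\frac{2-\sigma}{\tau^2+(1-\sigma)^2}+\frac{2+\sigma}{\tau^2+(1+\sigma)^2}\right).$$

Discarding the second, positive, term gives

$$(1+\tau^2)\int_{1-g}^1k_\tau(\sigma)\,d\sigma\ge\frac L\pi,\qquad L=\arctan\frac g\tau+\frac\tau2\log\Big(1+\frac{g^2}{\tau^2}\Big).$$

It is therefore enough to show that $(1+g)(1-L/\pi)\le1+\tau^2$, that is,

$$(1+g)L+\pi\tau^2-\pi g\ge0.\tag{2.2}$$

If $\tau\ge g$, then $L\ge\pi g/(4\tau)$ and $\tau^2\ge g\tau$. In this case (2.2) follows from $\tau+1/(4\tau)\ge1$.

If $\tau<g$, then $L\ge\pi/4$. The inequalities $\arctan x\le x$ and $\log(1/x)\ge1-x$, with $x=\tau/g$, also give

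$$L\ge\frac\pi2-\frac\tau g+\tau\Big(1-\frac\tau g\Big).$$

Write $(1+g)L=(1-g)L+2gL$ and use these two bounds in the respective terms. The left-hand side of (2.2) is then at least

$$(1-g)\Big(\frac\pi4-2\tau\Big)+(\pi-2)\tau^2.$$

This expression is affine in $g\in[\tau,1]$. It is positive at $g=1$, and at $g=\tau$ it equals $\pi\tau^2-(2+\pi/4)\tau+\pi/4\ge\pi(\tau-\tfrac12)^2$. □

The next result describes the effect of one iteration between two neighbouring rays.

**LEMMA 2.6 (INSERTING THE MIDPOINTS)** Let $U\subset(a,b)$ be a finite union of disjoint open intervals, and let $\Phi$ be the set of their midpoints. Let $v(t,y)\ge0$ be continuous on $[0,\infty)\times[a,b]$ and subharmonic in the interior. Suppose that $v$ vanishes for $y=a$, for $y=b$, for all sufficiently large $t$, and at the points $(0,y)$ with $y\notin U$. Suppose also that, for some $K\ge0$,

$$v(0,y)(y-a)(b-y)\le K,\qquad a<y<b.$$

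For $y\in(a,b)$, let $a'\le y\le b'$ be the nearest points of $\Phi\cup\{a,b\}$ on either side. Then

$$v(t,y)\le K/t^2\quad(t>0),\qquad v(t,y)(y-a')(b'-y)\le K/2\quad(t\ge0).\tag{2.3}$$

*Proof.* By continuity we may take $t>0$. Consider the Poisson integral for the quadrant $t>0$, $y>a$,

$$h_a(t,y)=\frac1\pi\int_U\left(\frac t{t^2+(y-y')^2}-\frac t{t^2+(y+y'-2a)^2}\right)\frac{dy'}{y'-a}.$$

It is non-negative and harmonic, and has boundary value $1/(y-a)$ at $(0,y)$ for $y\in U$. Define $h_b$ symmetrically for the quadrant $t>0$, $y<b$. Since

$$\frac1{(y-a)(b-y)}=\frac1{b-a}\left(\frac1{y-a}+\frac1{b-y}\right),$$

the maximum principle on a long rectangle yields

$$v\le K\,\frac{h_a+h_b}{b-a}.\tag{2.4}$$

Fix $(t,y)$, and substitute $\sigma=(y'-a)/(y-a)$ and $\tau=t/(y-a)$. This gives

$$h_a=\frac{J_a}{y-a},\qquad J_a=\int_{U_a}k_\tau(\sigma)\,d\sigma,$$

where $U_a$ is the image of $U$. Similarly, $h_b=J_b/(b-y)$. By Lemma 2.5, $h_a\le(y-a)/t^2$ and $h_b\le(b-y)/t^2$, which proves the first inequality in (2.3).

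For the second, put

$$p=\frac{y-a'}{y-a},\qquad q=\frac{b'-y}{b-y},$$

so that $p,q\in[0,1]$. From (2.4),

$$v(t,y)(y-a')(b'-y)\le Kpq\,\frac{(b-y)J_a+(y-a)J_b}{b-a}\le Kpq\max\{J_a,J_b\}.$$

As $J_a,J_b\le1$, we are done if $p\le1/2$ or $q\le1/2$. Suppose that both exceed $1/2$.

Then $y\notin U$, because the midpoint of an interval of $U$ containing $y$ would lie strictly between $(a+y)/2$ and $(y+b)/2$. An interval of $U$ to the left of $y$ has its left end at or above $a$ and its midpoint at or below $a'$. Its right end is therefore at most $2a'-a$, which corresponds to $\sigma=2(1-p)$. Thus $U_a$ avoids $[1-g,1]$ with $g=2p-1$, and Lemma 2.5 gives $J_a\le1/(2p)$. By symmetry $J_b\le1/(2q)$. Hence $pq\max\{J_a,J_b\}\le1/2$. □

### 2.4 *Convergence analysis of Algorithm 2.1*

Let $\Psi^j=\Phi^0\cup\dots\cup\Phi^{j-1}$ be the set of directions searched before the $j$th circular search. For consecutive points $a<b$ of $\Psi^j$, define the weight

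$$P_j(\theta)=(\theta-a)(b-\theta),\qquad a\le\theta\le b.$$

In particular, $P_1\le\pi^2$.

**THEOREM 2.7 (HALVING)** Let $\{\eta^j\}$ be admissible. Let $v\ge0$ be continuous for $|z|\ge\eta^1$ and subharmonic for $|z|>\eta^1$, and suppose that $v$ vanishes wherever $u\le0$. Put

$$K_j=\max_\theta\,v(\eta^je^{i\theta})P_j(\theta).$$

Then $K_{j+1}\le K_j/2$ for all $j\ge1$, and $v(z)\le K_j/t^2$ whenever $|z|=\eta^je^t$ with $t>0$.

*Proof.* Let $a<b$ be consecutive points of $\Psi^j$. By (2.1), $u(re^{ia})\le0$ and $u(re^{ib})\le0$ for $r\ge\eta^j$. In particular, no component of $U^j$ contains $a$ or $b$. Lemma 2.6 therefore applies to $(t,\theta)\mapsto v(\eta^je^{t+i\theta})$, with $U=U^j\cap(a,b)$ and $K=K_j$.

The points $a'$ and $b'$ of the lemma are the neighbours of $\theta$ in $\Psi^{j+1}$. The second inequality in (2.3), taken at $t=\log(\eta^{j+1}/\eta^j)$, gives $K_{j+1}\le K_j/2$. The first gives the remaining assertion. □

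The natural choice is $v=\max\{u,0\}$, but $K_1$ is then large if an eigenvalue lies close to the first circle. To obtain a bound that depends only on $n$, we first move the singularities of $u$ slightly inwards.

**THEOREM 2.8 (GLOBAL RATE OF CONVERGENCE)** Let $A\in\mathbb C^{n\times n}$ and $\epsilon>0$. Every admissible sequence, and in particular the sequence generated by Algorithm 2.1, satisfies

$$1-\frac{\eta^j}{\rho_\epsilon}\le8\left(\frac{nj}{2^j}\right)^{1/3},\qquad j\ge1.$$

*Proof.* Scale so that $\eta^1=1$; then $|\lambda_k|<1$ for all $k$. Fix $j$, put $\mu=2^{-j}$, and define

$$\gamma_k(z)=\sqrt{1-\mu}\;\frac{z-\lambda_k}{z-(1-\mu)\lambda_k},\qquad v=\max\Big\{0,\;u+\sum_{k=1}^n\log|\gamma_k|\Big\}.$$

The identity

$$|z-(1-\mu)\lambda|^2-(1-\mu)|z-\lambda|^2=\mu\big(|z|^2-(1-\mu)|\lambda|^2\big)$$

shows that $0<|\gamma_k(z)|\le1$ for $|z|\ge1$. Hence $v$ satisfies the hypotheses of Theorem 2.7.

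On the unit circle we have $|z-(1-\mu)\lambda_k|\ge\mu$, so Lemma 2.4 gives $v\le n\log(8/\mu)$ there. Consequently,

$$K_j\le2^{1-j}K_1\le2^{1-j}\pi^2n(j+3)\log2.$$

Now let $0<t\le1$ and $|z|\ge e^t$. Then $|z-\lambda_k|\ge t$, and since $\mu\le1/2$,

$$-\log|\gamma_k(z)|\le-\tfrac12\log(1-\mu)+\log\Big(1+\frac\mu t\Big)\le\mu+\frac\mu t\le\frac{2\mu}{t^2}.$$

Thus $u(z)\le v(z)+2n\mu/t^2$. Combining this with Theorem 2.7 and the inequality $2\pi^2(j+3)\log2+2\le64j$, we obtain

$$M(\eta^je^t)\le\frac E{t^2}\quad(0<t\le1),\qquad\text{where }E=\frac{64nj}{2^j}.\tag{2.5}$$

It follows that

$$\log(\rho_\epsilon/\eta^j)\le t+E/t^2.$$

Indeed, this is Lemma 2.3 if $\eta^je^t\le\rho_\epsilon$, and it is trivial otherwise. If $E\le1$, take $t=E^{1/3}$ and use $1-x\le\log(1/x)$ to conclude that $1-\eta^j/\rho_\epsilon\le2E^{1/3}$. This is the asserted bound. If $E>1$, the asserted bound exceeds one and there is nothing to prove. □

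To count iterations, let $0<\delta\le1/2$ and $\ell=\log_2(512n/\delta^3)$. The integer $j=\lceil\ell+\log_2\ell+1\rceil$ satisfies $j\le2\ell$, and so $j2^{-j}\le2^{-\ell}$. Theorem 2.8 then gives

$$N(n,\delta)\le\ell+\log_2\ell+2=\log_2n+3\log_2\frac1\delta+O\Big(\log\log\frac{4n}\delta\Big).\tag{2.6}$$

### 2.5 *Slow convergence in dimension three*

Local quadratic convergence might suggest that $N(n,\delta)=O(\log\log(1/\delta))$ for fixed $n$. The next example shows that this is false. Its pseudospectrum has a small asymmetric bulge on an almost circular boundary, and each iteration does little more than double the height reached on the bulge.

**THEOREM 2.9 (DEPENDENCE ON THE ACCURACY)** For all sufficiently small $\delta>0$ and all $n\ge3$,

$$N(n,\delta)\ge\log_2(1/\delta)-9.$$

*Proof.* Appending a zero block to $A$ adds the disc $|z|\le\epsilon$ to the pseudospectrum, which changes neither $\rho_\epsilon$ nor the iterates. We may therefore take $n=3$. Let

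$$A=\begin{bmatrix}0&1+2i&1/\epsilon\\0&1&1+2i\\0&0&0\end{bmatrix},$$

with $\epsilon$ sufficiently small. All implied constants below are absolute. For $r=|z|>(1+\epsilon^2)^{1/2}$, write

$$\zeta=z-1,\qquad w=(3-4i)\epsilon,\qquad d=r^2-\epsilon^2,\qquad s=d^2-1.$$

Then $s$ is positive and increases with $r$. Moreover, $s\ge r-1$ whenever $r-1\ge\epsilon^2$.

We first find the pseudospectrum. The elementary symmetric functions of the squared singular values of $zI-A$ are the squared Frobenius norms of this matrix and of its adjugate, and the squared modulus of its determinant:

$$S_1=2r^2+|\zeta|^2+10+\epsilon^{-2},\qquad S_2=2r^2|\zeta|^2+r^4+10r^2+\epsilon^{-2}|\zeta-w|^2,\qquad S_3=r^4|\zeta|^2.$$

Hence $F=\det\big((zI-A)^*(zI-A)-\epsilon^2I\big)=S_3-\epsilon^2S_2+\epsilon^4S_1-\epsilon^6$ equals

$$F=s|\zeta|^2+2\operatorname{Re}(\zeta\bar w)-\epsilon^2(25+10d+s)=\frac{|s\zeta+w|^2-\epsilon^2(5d+s)^2}{s}.\tag{2.7}$$

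Consider the submatrix of $zI-A$ in rows $1,2$ and columns $1,3$. Its smaller singular value is at least the modulus of its determinant divided by its Frobenius norm, and

$$\frac{5r^2}{r^2+\epsilon^{-2}+5}\ge\frac{5\epsilon^2}{1+6\epsilon^2}>\epsilon^2.$$

So the two largest singular values of $zI-A$ exceed $\epsilon$, and $F$ has the sign of $\sigma_{\min}(zI-A)-\epsilon$. In the region considered, therefore,

$$z\in\Lambda_\epsilon(A)\iff|s\zeta+w|\le\epsilon(5d+s),\tag{2.8}$$

with strict inequality for $\Lambda'_\epsilon(A)$.

Next we estimate $\rho_\epsilon$. Since $d\le1+s/2$, the inequality in (2.8) implies $s(r-1)\le\epsilon(10+4s)$. Hence either $r-1<8\epsilon$ or $(r-1)^2\le s(r-1)\le20\epsilon$. On this part of the pseudospectrum we thus have

$$s=O(\sqrt\epsilon),\qquad5d+s=5+O(\sqrt\epsilon).\tag{2.9}$$

At $z=1+(\tfrac12+2i)\sqrt\epsilon$ we find $s=2\sqrt\epsilon+O(\epsilon)$ and $s\zeta+w=4\epsilon+O(\epsilon^{3/2})$. This point satisfies (2.8), so

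$$\rho_\epsilon\ge1+\sqrt\epsilon/2.\tag{2.10}$$

We now follow the iteration, writing $s_j$ for the value of $s$ at $r=\eta^j$. The initial direction is $\theta_0=0$. On the positive real axis,

$$F=s(r-1)^2+6\epsilon(r-1)-\epsilon^2(25+10d+s).$$

This is negative at $r=1+2\epsilon$, and by (2.9) the condition $F\le0$ forces $r\le1+6\epsilon$. Thus $1+2\epsilon\le\eta^1\le1+6\epsilon$, and $5\epsilon\le s_1\le25\epsilon$.

Since $s\zeta+w=sz-(s-w)$, the set $U^j$ is either empty or a single arc with midpoint $\theta=\arg(s_j-w)$. In the first case $s_{j+1}=s_j$. In the second, $\eta^{j+1}e^{i\theta}$ satisfies (2.8). Write $s=s_j$ and $s'=s_{j+1}\ge s$, and set

$$W=e^{-i\theta}\big(s'\eta^{j+1}e^{i\theta}-s'+w\big)=s'\eta^{j+1}-|s-w|-(s'-s)e^{-i\theta}.$$

As $s\ge5\epsilon$, we have $|s-w|^2=s^2-6\epsilon s+25\epsilon^2\le s^2$. Therefore

$$\operatorname{Re}W\ge s-|s-w|\ge\epsilon\Big(3-\frac{25\epsilon}{2s}\Big)\ge0,\qquad\operatorname{Im}W=\frac{4\epsilon(s'-s)}{|s-w|}\ge4\epsilon\Big(\frac{s'}s-1\Big).$$

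On the other hand, $|W|^2\le\epsilon^2(25+O(\sqrt\epsilon))$ by (2.8) and (2.9). It follows that

$$16\Big(\frac{s'}s-1\Big)^2\le16+\frac{75\epsilon}s+O(\sqrt\epsilon).$$

Taking square roots gives $s'\le(2+c\sqrt\epsilon)s+3\epsilon$ for an absolute constant $c\ge0$. In both cases, then,

$$s_{j+1}+3\epsilon\le(2+c\sqrt\epsilon)(s_j+3\epsilon).$$

For $j\le\log_2(1/\epsilon)$ and small $\epsilon$, this yields

$$\eta^j-1\le s_j\le28\epsilon(2+c\sqrt\epsilon)^{j-1}\le15\cdot2^j\epsilon.$$

If $2^j\le1/(60\sqrt\epsilon)$, then $\eta^j\le1+\sqrt\epsilon/4$, and by (2.10) the relative error exceeds $\sqrt\epsilon/5$. Choosing $\epsilon=25\delta^2$ shows that $N(3,\delta)>\log_2(1/(300\delta))$. □

The proof also shows that the smallest singular value is simple at the outermost points. The delay is therefore not caused by a multiple singular value.

### 2.6 *Slow convergence in high dimension*

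To show that the term $\log n$ is needed, we construct a pseudospectrum with a spiral arm of width $O(1/\log n)$. We adapt the classical Cauchy integral construction, going back to Mittag-Leffler, of an entire function that is bounded outside a half-strip; see Pólya & Szegő (1972, Part III).

**THEOREM 2.10 (DEPENDENCE ON THE DIMENSION)** For all sufficiently large $n$,

$$N(n,\tfrac12)>\frac{\log n}{128\pi}.$$

*Proof.* Let $k=\frac14\log n$ be large and put $h=\pi/k$. The map $\chi(\xi)=e^{(1+i)\xi}$ sends $x+iy$ to the point with modulus $e^{x-y}$ and argument $x+y$. On the rectangle $[-2,3]\times[-\frac12,\frac12]$ it is injective with non-zero derivative, and hence bi-Lipschitz. Define

$$V=\chi\big([-1,2]\times[-h,h]\big),\qquad\Omega=\chi\big([-1-h,2+h]\times[-2h,2h]\big),\qquad z_0=\chi(1).$$

Then $|z_0|=e$, and every point of $\Omega$ has the form

$$re^{i\theta},\qquad|\theta|<\pi,\qquad|\theta-\log r|\le4h.\tag{2.11}$$

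The boundary $\partial V$ has length $O(1)$. Its distance from $z_0$, and from the complement of $\Omega$, is at least a constant multiple of $1/k$.

Define an analytic function $g$ near $V$ by

$$g(\chi(\xi))=\exp\big(e^{k(2-\xi)}\big).$$

Let $\Gamma$ be the part of the positively oriented curve $\partial V$ on which $\operatorname{Re}\xi=-1$. It lies in the disc $|z|\le1/2$, and $|g|\le\exp(e^{3k})$ on it. On the rest of $\partial V$ we have $|g|\le e$, because $e^{k(2-\xi)}$ is negative when $\operatorname{Im}\xi=\pm h$ and has modulus one when $\operatorname{Re}\xi=2$.

For $|z|\ge1$, put

$$F(z)=\frac1{2\pi i}\int_\Gamma\frac{g(\zeta)}{\zeta-z}\,d\zeta=\sum_{l\ge1}c_lz^{-l},\qquad c_l=O\big(2^{-l}\exp(e^{3k})\big).$$

The same integral taken over all of $\partial V$ vanishes for $z\notin\Omega$ and equals $g(z_0)=\exp(e^k)$ at $z_0$. At these points the contribution of $\partial V\setminus\Gamma$ is $O(k)$. Hence

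$$F(z)=O(k)\quad(|z|\ge1,\ z\notin\Omega),\qquad F(z_0)=\exp(e^k)+O(k).$$

Truncating the series after $m=\lceil2e^{3k}\rceil$ terms changes $F$ by $O(1)$ on $|z|\ge1$. For large $k$, the function

$$f(z)=k^{-2}\sum_{l=1}^mc_lz^{-l-2}$$

therefore satisfies $|f(z_0)|\ge2$, while $|f(z)|\le1/2$ for $|z|\ge1$, $z\notin\Omega$.

We realize $f$ as the dominant entry of a resolvent. Let $J$ be the $m\times m$ lower shift, $e_1$ the first unit vector and $c=k^{-2}[c_1,\dots,c_m]$. For $T>0$, set

$$A_0=\begin{bmatrix}0&Tc&0\\0&J&Te_1\\0&0&0\end{bmatrix},\qquad\epsilon=T^{-2}.$$

This matrix is nilpotent. The upper right entry of $(zI-A_0)^{-1}$ is $T^2f(z)$. For fixed $k$, all other entries are $O(T)$ as $T\to\infty$, uniformly on $|z|\ge1$. Thus $\epsilon\|(zI-A_0)^{-1}\|\to|f(z)|$ uniformly there, and we may fix $T$ so large that $\epsilon\le8h$ and

$$z_0\in\Lambda_\epsilon(A_0),\qquad\Lambda_\epsilon(A_0)\cap\{|z|\ge1\}\subset\Omega.$$

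For large $n$ we have $m+3\le2n^{3/4}+4\le n$. Let $A$ be the $n\times n$ direct sum of $A_0$, the scalar $-1$ and a zero block. Its pseudospectrum is the union of $\Lambda_\epsilon(A_0)$ and the discs of radius $\epsilon$ about $-1$ and $0$. In particular, $\rho_\epsilon(A)\ge e$.

The algorithm starts in the direction $\theta_0=\pi$. Since $\Omega$ misses the negative real axis, $\eta^1=1+\epsilon$. Every point of $\Lambda'_\epsilon(A)$ on the circle of radius $\eta^j$ lies in $\Omega$, as does every point of $\Lambda_\epsilon(A)$ outside that circle. By (2.11), each midpoint $\theta\in(-\pi,\pi)$ satisfies $\theta\le\log\eta^j+4h$, and the search from it returns a radius $r$ with $\log r\le\theta+4h$. Hence

$$\log\eta^{j+1}\le\log\eta^j+8h,$$

and so $\log\eta^j\le8hj$. For $j\le k/(32\pi)$ this gives $\eta^j/\rho_\epsilon(A)\le e^{-3/4}<1/2$. □

The choice of midpoints played no role in this proof. The same bound holds for any rule that selects the search directions from $U^j$. We can now state the full result.

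**THEOREM 2.11 (WORST-CASE NUMBER OF ITERATIONS)** There are absolute constants $C_1,C_2>0$ such that, for all $n\ge3$ and $0<\delta\le1/2$,

$$C_1\log(n/\delta)\le N(n,\delta)\le C_2\log(n/\delta).$$

*Proof.* The upper bound follows from (2.6). Since $N(n,\delta)\ge N(n,1/2)\ge1$, Theorems 2.9 and 2.10 show that $\log(1/\delta)$ and $\log n$ are each at most an absolute constant times $N(n,\delta)$. Adding the two inequalities gives the lower bound. □

We have not determined the best constants. The lower bounds concern Algorithm 2.1, and do not apply to other ways of computing $\rho_\epsilon$, such as bisection.

## 3. Spectral value sets and the abscissa

Let $G(z)=C(zI-A)^{-1}B+D$, where $A$ is $n\times n$, and assume that $\kappa=\epsilon\|D\|<1$. In this section we put $u=\log(\epsilon\|G\|)$, allowing the value $-\infty$. The spectral value set is the compact set

$$\Sigma=\Lambda(A)\cup\{z\notin\Lambda(A):u(z)\ge0\}.$$

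Let $\rho_\Sigma$ and $\alpha_\Sigma$ be the largest modulus and the largest real part of its points. The pseudospectrum is the case $B=C=I$, $D=0$.

For the radius we use Definition 2.2 with the new function $u$. For the abscissa, we call $x^1\le x^2\le\cdots$ admissible if $x^1$ exceeds the real part of every eigenvalue and the following condition holds for each $j\ge1$: if $y$ is the midpoint of a component of $\{y':u(x^j+iy')>0\}$, then $u(x+iy)\le0$ for all $x\ge x^{j+1}$.

These definitions describe the method of Burke *et al.* (2003) and the direct extensions of both methods by Benner & Mitchell (2019), started beyond the spectrum. They do not cover the root-finding variants in the latter paper, whose searches may stop at a boundary point other than the last.

**THEOREM 3.1** Let $\kappa<1$ and $\Delta_j=\big(nj/((1-\kappa)2^j)\big)^{1/3}$.

(a) Every admissible sequence for the radius satisfies $\rho_\Sigma-\eta^j\le24\rho_\Sigma\Delta_j$.

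(b) If $\Sigma$ lies in a closed disc of radius $R>0$, every admissible sequence for the abscissa satisfies $\alpha_\Sigma-x^j\le124R\Delta_j$.

*Proof.* We may assume that $\eta^j<\rho_\Sigma$ in (a) and that $x^j<\alpha_\Sigma$ in (b). Let $z_*$ be an outermost or rightmost point of $\Sigma$, respectively. It is not an eigenvalue, and $u(z_*)=0$. Choose unit vectors $p,q$ such that the scalar function $\varphi=\epsilon\,p^*Gq$ satisfies $\varphi(z_*)=1$. Then $|\varphi|\le e^u$ and $|\varphi(\infty)|\le\kappa$.

Let $E$ be as in (2.5), and put $t=(E/(1-\kappa))^{1/3}=4\Delta_j$. Both assertions are trivial if $t>1$, so assume $t\le1$.

(a) The proof of (2.5) used only admissibility and three facts: $u$ is subharmonic off the spectrum, $u$ is negative near infinity, and $\det(zI-A)G(z)$ is a polynomial. So (2.5) remains valid, and only Lemma 2.3 needs a substitute.

For $\rho(A)<r<\rho_\Sigma$, the function $H=e^{M(r)}-\operatorname{Re}\varphi$ is non-negative and harmonic on $|z|>r$, including at infinity. From $H(z_*)\ge0$ we get $M(r)\ge0$, and hence $H(\infty)\ge1-\kappa$. Harnack's inequality gives

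$$e^{M(r)}-1=H(z_*)\ge\frac{\rho_\Sigma-r}{\rho_\Sigma+r}(1-\kappa).$$

Since $\log(1+x)\ge x/2$ on $[0,1]$, it follows that

$$1-\frac r{\rho_\Sigma}\le\frac{4M(r)}{1-\kappa}.$$

Take $r=\eta^je^t$ and use $e^t-1\le2t$. Whether or not $r<\rho_\Sigma$, we obtain

$$1-\frac{\eta^j}{\rho_\Sigma}\le2t+\frac{4E}{(1-\kappa)t^2}=6t.$$

(b) After a translation and scaling, the disc is the unit disc, so $u\le0$ outside it. The maximum principle for the polynomial $\epsilon\det(zI-A)G(z)$ gives

$$u(z)\le\sum_{k=1}^n\log\frac2{|z-\lambda_k|},\qquad|z|\le1.$$

With $\mu=2^{-j}$, define on $\operatorname{Re}z\ge x^1$ the function

$$v=\max\Big\{0,\;u+\sum_{k=1}^n\log\Big|\frac{z-\lambda_k}{z-\lambda_k+\mu}\Big|\Big\}.$$

Each quotient has modulus at most one, so $v$ vanishes wherever $u\le0$. Moreover, $v\le n\log(2/\mu)$, and $u\le v+n\mu/t$ for $\operatorname{Re}z\ge x^1+t$.

Apply Lemma 2.6 repeatedly, as in Theorem 2.7, but in Cartesian coordinates and starting from the single strip $|\operatorname{Im}z|\le1$. The initial weight is at most one. Writing $\widetilde M(x)=\sup_yu(x+iy)$, we find

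$$\widetilde M(x^j+t)\le\frac{2^{1-j}n\log(2/\mu)+n\mu}{t^2}\le\frac E{t^2}.$$

Now let $x^1\le x<\alpha_\Sigma$ and put $d=\alpha_\Sigma-x\le2$. The function $H=e^{\widetilde M(x)}-\operatorname{Re}\varphi$ is non-negative and harmonic for $\operatorname{Re}z>x$, and $\widetilde M(x)\ge0$ as before. Since $|z_*+3|\ge2$, Harnack's inequality for $1-\operatorname{Re}\varphi$ outside the unit disc gives $H(z_*+3)\ge(1-\kappa)/3$. Harnack's inequality in the half-plane then gives

$$e^{\widetilde M(x)}-1=H(z_*)\ge\frac d{d+3}H(z_*+3)\ge\frac{(1-\kappa)d}{15}.$$

Hence $d\le30\widetilde M(x)/(1-\kappa)$. Take $x=x^j+t$. Whether or not $x<\alpha_\Sigma$, we conclude that

$$\alpha_\Sigma-x^j\le t+\frac{30E}{(1-\kappa)t^2}=31t.\qquad\square$$
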